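\documentclass[12pt,a4paper]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Verbal Perception and the Dimension of Semantic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In Fumarola's theory of verbal perception, a listener interprets each word by hopping to the nearest point of semantic space that the word describes. The behaviors this rule can generate are determined here, for deterministic listeners with finitely many words and meanings, a meaning being allowed to occupy several points. Two laws are necessary and sufficient: the immediate repetition of a word has no effect, and the repetition of a two-word phrase eventually has no effect. Every listener obeying them can be realized in the Euclidean plane, with one hop per word. No metric space, therefore, supports a behavior of this kind that the plane does not, whereas the line falls short as soon as there are three words. Dimension matters again under either of two restrictions. If each meaning is a single point belonging to a single word, the worst-case Euclidean dimension for $W$ words lies between $W-1$ and $3W$, however many meanings there are. If competing meanings must be told apart by a fixed relative margin, some listeners need a dimension of order at least $\log W$.
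\end{abstract}

\maketitle

\section{Introduction}

\subsection{Nearest neighbors as a measure of dimension}

In 1962, Shepard showed how to reconstruct a psychological space from a mere ranking of dissimilarities (Shepard, 1962). It has since become clear that comparisons of distances place strong constraints on dimension. Three examples may be recalled:

1) The number of points that can share a nearest neighbor is bounded in terms of the dimension. Tversky and Hutchinson (1986) used this fact to test spatial representations of conceptual data.

2) Almost every ranking of the distances among $N$ points requires a dimension proportional to $N$ (Bilu and Linial, 2005).

3) A consistent set of $m$ statements of the form ``$x$ is closer to $y$ than to $z$'' requires, in the worst case, a Euclidean dimension of order $\sqrt m$ (Avdiukhin et al., 2024). Related bounds hold for lists of nearest neighbors (ibid.) and for graphs with prescribed short and long edges (Angelini et al., 2025).

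In these problems each item is one point, and the data are static.

\subsection{The hopping rule}

Nearest neighbors play a dynamical role in the theory that Fumarola (2016a) proposed to explain the word-length effect. A word $w$ describes a set $X_w$ of points, its semantic range. On hearing $w$, a listener located at $x$ moves to the nearest point $\xi_w(x)$ of $X_w$. The maps $\xi_w$ do not commute, so the interpretation of a word depends on what came before it.

The theory is formulated on a segment of the integers. Its author regards this as unrealistic and extends the definitions to $\mathbb Z^n$; a later version replaces hopping with diffusion on a graph (Fumarola, 2016b). Two questions seem not to have been raised. Which forms of dependence on context can the hopping rule produce? And what is gained by each added dimension?

\subsection{Two words and three words}

The case of two words is related to familiar facts. In alternating projections onto two sets, the steps never get longer (Cheney and Goldstein, 1959). For the same reason, a nearest-neighbor graph without ties has no cycles of length above two (Eppstein et al., 1997). Three sets behave differently: even when they are convex, their limit cycles admit no variational characterization (Baillon et al., 2012).

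Other planar systems are known to compute. Piecewise-linear maps of the plane simulate Turing machines (Koiran et al., 1994), and a particle steered through a planar maze can compose prescribed finite functions, using several moves for each (Fekete et al., 2026). In our problem only the positions of points can be designed, and every word must be processed in one hop. One might also expect a topological obstacle, since some finite automata are equivalent to no deterministic automaton with a planar transition graph (Bonfante and Deloup, 2018).

I will show that, for deterministic listeners with finitely many meanings, the elementary restrictions on one word and on two words are the \textit{only} restrictions, and that the plane realizes everything they allow. It is essential here that a meaning may occupy several points.

The restrictions are derived in section II, along with the limitations of the line. Section III contains the planar construction and the resulting characterization (Theorem 1). In section IV, I show that dimension becomes relevant again when meanings are single points (Theorem 2) or when discrimination is limited (Theorem 3). Sections V and VI discuss tests and interpretation.

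\section{Verbal perception}

\subsection{Listeners and their realizations}

Call $\mathcal W$ a vocabulary of $W$ words, with $1\le W<\infty$. A \textit{listener} is a finite nonempty set $Q$ of meanings, together with a rule assigning to each $q\in Q$ and $w\in\mathcal W$ a meaning $qw\in Q$. This is the interpretation reached when $w$ is heard in the context $q$. Phrases act from left to right, so that $quv=(qu)v$.

A \textit{realization} of the listener in a metric space consists of a finite set $Y$ of points, called states, of nonempty ranges $X_w\subseteq Y$, and of a surjection $\mu:Y\to Q$ such that
\begin{equation}
\label{realize}
\mu\big(\xi_w(x)\big)=\mu(x)\,w\qquad(x\in Y,\ w\in\mathcal W).
\end{equation}
If several points of $X_w$ are nearest to $x$, eq. (\ref{realize}) is required for each of them, so that the outcome of a tie does not affect the meaning. A state need not belong to any range; such states serve only as initial conditions.

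A realization will be called \textit{plain} if its ranges are disjoint and no ties occur. Distances in $\mathbb Z^n$ and $\mathbb R^n$ are always Euclidean.

\subsection{Two laws}

Suppose the listener has a realization. A point of $X_w$ is its own nearest point in $X_w$. Hence the \textit{repetition law}
\begin{equation}
\tag{R}
qww=qw\qquad\text{for all } q\in Q,\ w\in\mathcal W .
\end{equation}

Next, let $x_0,x_1,\ldots$ be a trajectory under the input $u,v,u,v,\ldots$ For $i\ge2$, the states $x_{i-1}$ and $x_{i+1}$ lie in the same range, so the hop from $x_i$ to $x_{i+1}$ is no longer than the preceding one. Since $Y$ is finite, the hop length is eventually constant. From then on, $x_{i-1}$ is also a nearest point of that range to $x_i$, and eq. (\ref{realize}) gives $\mu(x_{i+1})=\mu(x_{i-1})$. Hence the \textit{alternation law}
\begin{equation}
\tag{A}
q(uv)^k\ \text{ is eventually constant in }k,\qquad\text{for all } q\in Q,\ u,v\in\mathcal W .
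\end{equation}

This is the classical argument recalled in section IC. It applies equally to infinite sets of states in $\mathbb Z^n$, where squared hop lengths are integers.

\subsection{Limitations of the line}

On a line, with ties broken to the left, every $\xi_w$ is nondecreasing. So is the map induced by any phrase. Its orbits are monotone, and in a finite set they are eventually constant. Thus the repetition of \textit{any} phrase must eventually have no effect.

Now take six meanings $0,\ldots,5$ (mod 6) and three words $0,1,2$, and let $qw$ be the one among $q-1,q,q+1$ that is congruent to $w$ modulo 3. The vertices of a regular hexagon realize this listener. The phrase $1,2,0$ exchanges the meanings $0$ and $3$, so no realization exists on the line. Further words can be added by letting them fix every meaning, which preserves (R) and (A).

Infinite ranges in $\mathbb Z$ do not remove the limitation. Consider three disjoint copies of this listener, and choose a state of meaning $0$ in each. A state lying between $x$ and $\xi_w(x)$ has $\xi_w(x)$ as a nearest point of $X_w$, and so belongs to the same copy as $x$. The trajectory of the middle chosen state is therefore confined between the other two, and the same contradiction follows.

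\section{Perception in the plane}

\subsection{Patterns and receivers}

Throughout the construction, a listener obeying (R) and (A) is fixed. We will work by induction on subsets of the vocabulary.

Let $S\subseteq\mathcal W$ be nonempty. An \textit{$S$-pattern} is a finite set of points of $\mathbb R^2$, each carrying one word of $S$ and one meaning $\mu(x)$, with the following property: for every point $x$ and every $w\in S$, there is exactly one nearest $w$-point, and its meaning is $\mu(x)w$.

Patterns remain patterns under similarities, and under sufficiently small displacements of their points. A union of $S$-patterns is an $S$-pattern if the distances between them exceed all their diameters.

A \textit{tip} of a pattern in the direction $e$ is a point at which $\langle\cdot,e\rangle$ is strictly larger than at all its other points. The statement to be proved by induction is:

\medskip
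\noindent\textbf{H($S$).} \textit{For every $w_0\in S$ and every $q_0\in Q$ with $q_0w_0=q_0$, some $S$-pattern has a tip with word $w_0$ and meaning $q_0$.}
\medskip

By rotating the pattern, we can give the tip any direction.

For one word, a single point suffices. For $S=\{w_0,v\}$, set $q_1=q_0v$, $q_2=q_1w_0$, and so on. By (A), $q_{m+1}=q_{m-1}$ for some $m\ge1$. For $0\le i\le m$, place at $x_i=(3^{-i},0)$ a point of meaning $q_i$, with word $w_0$ for even $i$ and $v$ for odd $i$. Each meaning is fixed by its own word, by (R). The nearest point of the other word is $x_{i+1}$ if $i<m$, and $x_{m-1}$ if $i=m$. This chain is a pattern with tip $x_0$, so H($S$) holds for $|S|\le2$.

Call an $S$-pattern a \textit{receiver for $q$ facing $e$} if, for each $w\in S$, the function $\langle\cdot,e\rangle$ has a unique maximizer among the $w$-points, and this maximizer has meaning $qw$.

If H($S$) holds, receivers exist for every $q$ and every unit vector $e$. Indeed, by (R) we may take, for each $w\in S$, a pattern whose tip in the direction $e$ has word $w$ and meaning $qw$. It suffices to place these patterns far apart, with their tips on one line perpendicular to $e$.

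\subsection{Rows and fans}

Two devices will carry meanings from one place to another. The first is a row of small receivers, each serving the points directly in front of it.

\medskip
\noindent\textbf{Lemma 1.} \textit{Fix a unit vector $e$ and a finite collection of $S$-patterns. There is $c>0$ with the following property. Let $0<\lambda\le1$, and let $p_1,\ldots,p_J$ be ``anchors'' on a line perpendicular to $e$, at mutual distances between $\lambda$ and $1$. Let $K_1,\ldots,K_J$ belong to the collection, and let $0<s\le c\lambda^2$. Then the row $\bigcup_j(p_j+sK_j)$ is an $S$-pattern. Moreover, if $K_i$ is a receiver for $q$ facing $e$, and $x=p_i+De$ with $1\le D\le10$, then for each $w\in S$ the $w$-point of the row nearest to $x$ is unique and has meaning $qw$.}

\medskip
\noindent\textit{Proof.} Let $R$ bound the norms of all points in the collection. The pieces of the row have diameter at most $2sR$ and lie at least $\lambda-2sR$ apart. This gives the first claim for small $c$. For $k\in K_j$, we have
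\begin{equation}
|x-p_j-sk|^2=D^2+|p_i-p_j|^2-2s\langle x-p_j,k\rangle+s^2|k|^2 .
\end{equation}
If $j\ne i$, this is at least $D^2+\lambda^2-22sR$. If $j=i$, it equals
\[
D^2-2sD\langle e,k\rangle+s^2|k|^2\ \le\ D^2+20sR+s^2R^2 .
\]
For small $c$, the nearest $w$-point is therefore in the $i$-th piece, and within that piece it is the one with the largest $\langle e,k\rangle$. \hfill$\square$
\medskip

Each use of a row reduces the length scale. The second device, a fan, restores it. It resolves an arbitrarily small set of points into points whose heights were fixed in advance.

\medskip
\noindent\textbf{Lemma 2.} \textit{Let $\Gamma$ be a circle with center $F$. Suppose it passes through a point $O$ of height $0$, where it has a unit tangent $\tau$ with positive vertical component. Given $N$ and $\kappa,r>0$, there is $h^*>0$ such that, for any heights $0<h_1<\cdots<h_N<h^*$, the following holds for all sufficiently small $\delta>0$. If $z_1,\ldots,z_N$ are distinct points within $\delta$ of $F$, with}
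\begin{equation}
\label{cone}
\langle z_{i+1}-z_i,\tau\rangle\ge\kappa\,|z_{i+1}-z_i|\qquad(1\le i<N),
\end{equation}
\textit{then there are points $y_1,\ldots,y_N$ within $r$ of $O$, at heights exactly $h_1,\ldots,h_N$, such that $|z_i-y_i|<|z_i-y_j|$ whenever $j\ne i$.}

\medskip
\noindent\textit{Proof.} Let $\bar y_j$ be the point of $\Gamma$ near $O$ at height $h_j$. If $h^*$ is small, these points lie within $r/2$ of $O$, horizontal lines cross $\Gamma$ transversally at them, and the unit vectors along $\bar y_{j+1}-\bar y_j$ lie within $\kappa/2$ of $\tau$.

Put $m_j=(z_j+z_{j+1})/2$ and $y_1=\bar y_1$. Given $y_j$, draw the circle through it with center $m_j$. Let $y_{j+1}$ be the point of this circle at height $h_{j+1}$ that is closest to $\bar y_{j+1}$. By induction on $j$, as $\delta\to0$ the circle tends to $\Gamma$, so $y_{j+1}$ exists and tends to $\bar y_{j+1}$, uniformly in the choice of the $z_i$.

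For small $\delta$, then, all the $y_j$ lie within $r$ of $O$, and the unit vectors along $y_{j+1}-y_j$ differ from $\tau$ by less than $\kappa$. By eq. (\ref{cone}), $\langle z_{i+1}-z_i,\,y_{j+1}-y_j\rangle>0$ for all $i,j<N$. Since $m_j$ is equidistant from $y_j$ and $y_{j+1}$,
\begin{equation}
|z_i-y_j|^2-|z_i-y_{j+1}|^2=2\langle z_i-m_j,\ y_{j+1}-y_j\rangle .
\end{equation}
The right side is positive for $j<i$ and negative for $j\ge i$. Hence $|z_i-y_j|$ has its strict minimum at $j=i$. \hfill$\square$

\subsection{The eight sites}

Let $|S|\ge3$, and assume H for all nonempty proper subsets of $S$. Given $w_0$ and $q_0$, partition $S$ into three nonempty parts,
\[
S=\{a\}\cup B_+\cup B_-,\qquad w_0\in B_+ .
\]
For each sign $\sigma=\pm1$, define four sites and the words they carry:
\begin{equation}
\begin{array}{ll}
O_\sigma=(\sigma,0) &\quad \{a\}\\
P_\sigma=(6\sigma,0) &\quad B_\sigma\\
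U_\sigma=(6\sigma,3) &\quad B_\sigma\cup\{a\}\\
F_\sigma=(6\sigma,-5) &\quad B_+\cup B_-
\end{array}
\end{equation}
Every site carries a proper subset of $S$. For each site and each word it lacks, Table \ref{sites} lists all the sites carrying that word.

\begin{table}[ht]
\caption{Hops between sites. Squared distances are in parentheses.}
\label{sites}
\centering
\begin{tabular}{c@{\qquad}c@{\qquad}c@{\qquad}l}
\hline\hline
From & Word & Nearest site & Other sites carrying the word\\
\hline
$O_\sigma$ & in $B_\sigma$ & $P_\sigma$ (25) & $U_\sigma$ (34), $F_\sigma$ (50), $F_{-\sigma}$ (74)\\
$O_\sigma$ & in $B_{-\sigma}$ & $P_{-\sigma}$ (49) & $F_\sigma$ (50), $U_{-\sigma}$ (58), $F_{-\sigma}$ (74)\\
$P_\sigma$ & $a$ & $U_\sigma$ (9) & $O_\sigma$ (25), $O_{-\sigma}$ (49), $U_{-\sigma}$ (153)\\
$P_\sigma$ & in $B_{-\sigma}$ & $F_\sigma$ (25) & $P_{-\sigma}$ (144), $U_{-\sigma}$ (153), $F_{-\sigma}$ (169)\\
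$U_\sigma$ & in $B_{-\sigma}$ & $F_\sigma$ (64) & $U_{-\sigma}$ (144), $P_{-\sigma}$ (153), $F_{-\sigma}$ (208)\\
$F_\sigma$ & $a$ & $O_\sigma$ (50) & $U_\sigma$ (64), $O_{-\sigma}$ (74), $U_{-\sigma}$ (208)\\
\hline\hline
\end{tabular}
\end{table}

We will replace each site with points that carry its words and lie within $r=1/100$ of it. The closest competition in the table has a gap $\sqrt{50}-7>4r$, so the table still determines the site at which each hop lands. A word carried by the current site causes a hop within that site.

The reason for this layout is as follows. A row gives a whole receiver to each point it serves, so the number of points multiplies at every stage. Around a closed circuit, this growth must be undone somewhere. Here every circuit passes through a site $P_\sigma$, which is entered horizontally and left vertically. The receivers at $P_\sigma$ can be stacked in a column, and the next hop then sees only abscissas. All copies of one receiver are served by the same points, however many copies there are.

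\subsection{Filling the sites}

By the induction hypothesis, we may choose the following finite library of patterns. For each sign $\sigma$ and each $q\in Q$, take:

1) a $B_\sigma$-pattern $K^P_{\sigma q}$ that is a receiver for $q$ facing $(-\sigma,0)$;

2) a $(B_\sigma\cup\{a\})$-pattern $K^U_{\sigma q}$ that is a receiver for $q$ facing $(0,-1)$;

3) a $(B_+\cup B_-)$-pattern $K^F_{\sigma q}$ that is a receiver for $q$ facing $(0,1)$.

Take also one $(B_+\cup B_-)$-pattern $K^*$ whose tip in the direction $(1,-1)$ has word $w_0$ and meaning $q_0$.

Write $k^1$ for the abscissa of a point $k$. All the properties just listed survive small displacements. We may therefore assume that the points of the library have distinct, nonzero abscissas, and that no segment joining two points of one pattern has slope $\pm1$. Call $I_\sigma$ the union of the $K^P_{\sigma q}$ over $q$, and fix a number $C$ larger than every abscissa in the library.

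The sites are filled in four steps. They depend on a parameter $\epsilon>0$, which will be chosen last.

\medskip
\textit{Step 1: the rows at $U_\sigma$.} For each $k\in I_\sigma$, place the piece
\begin{equation}
\label{rowU}
(6\sigma+\epsilon k^1,\ 3)+\epsilon^3K^U_{\sigma,\mu(k)} .
\end{equation}

\textit{Step 2: the rows at $F_\sigma$.} For each $k\in I_\sigma$, place the piece
\begin{equation}
\label{rowF1}
(6\sigma+\epsilon k^1,\ -5)+\epsilon^7K^F_{\sigma,\mu(k)} .
\end{equation}
For each $k\in I_\sigma$ and each $l\in K^U_{\sigma,\mu(k)}$, place the piece
\begin{equation}
\label{rowF2}
(6\sigma+\epsilon k^1+\epsilon^3l^1,\ -5)+\epsilon^7K^F_{\sigma,\mu(l)} .
\end{equation}
To the row at $F_+$, add the piece $(6+\epsilon C,-5)+\epsilon^7K^*$.

\medskip
\textit{Step 3: the fans at $O_\sigma$.} Call $Z_\sigma$ the row at $F_\sigma$. For small $\epsilon$, its anchors are separated by at least a constant times $\epsilon^3$, and its number of points $N_\sigma$ does not depend on $\epsilon$.

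The circle through $O_\sigma$ with center $F_\sigma$ has the tangent $\tau_\sigma=(\sigma,1)/\sqrt2$ at $O_\sigma$. A segment within one piece of $Z_\sigma$ has one of finitely many fixed directions, none perpendicular to $\tau_\sigma$. A segment joining two different pieces becomes horizontal as $\epsilon\to0$. Hence there is $\kappa>0$ such that, for all small $\epsilon$,
\[
|\langle z-z',\tau_\sigma\rangle|\ge\kappa|z-z'|\qquad(z,z'\in Z_\sigma).
\]
Listed by increasing $\langle\cdot,\tau_\sigma\rangle$, the points of $Z_\sigma$ satisfy eq. (\ref{cone}).

Now fix $N_\sigma$ heights for each sign, small enough for Lemma 2, with all $N_++N_-$ of them distinct and in $(0,r/2)$. \textit{These heights do not depend on $\epsilon$.} Since $Z_\sigma$ shrinks to $F_\sigma$ as $\epsilon\to0$, the lemma provides, for small $\epsilon$, a point $y(z)$ near $O_\sigma$ for each $z\in Z_\sigma$. Give it the word $a$ and the meaning $\mu(z)a$.

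\medskip
\textit{Step 4: the rows at $P_\sigma$.} For each point $y$ of either fan, with height $h$, and for both signs $\sigma$, place the piece
\begin{equation}
\label{rowP}
(6\sigma,\ h)+\epsilon K^P_{\sigma,\mu(y)} .
\end{equation}

\subsection{Verification}

In the rows at $P_\sigma$, $U_\sigma$ and $F_\sigma$, the anchor spacing $\lambda$ is at least a constant times $1$, $\epsilon$ and $\epsilon^3$, respectively. The scale $s$ of the pieces is $\epsilon$, $\epsilon^3$ and $\epsilon^7$. In each case $s/\lambda^2\to0$. Choose $\epsilon$ so small that Lemma 1 applies to all six rows, that Step 3 is possible, and that every point is within $r$ of its site.

Let $x$ be a point of the configuration and $w\in S$. Suppose first that the site of $x$ carries $w$. If $x$ lies in a row, the hop is correct because the row is a pattern. If $x$ lies in a fan, then $w=a$, the point does not move, and $\mu(x)a=\mu(x)$ by (R).

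Otherwise the destination site is given by Table \ref{sites}, and there are four cases.

1. The point $x$ is in a fan and $w\in B_\sigma$. The piece (\ref{rowP}) with $y=x$ is a receiver for $\mu(x)$, anchored at the height of $x$.

2. The point $x$ is at $P_\sigma$. It is a copy of some $k\in I_\sigma$, with meaning $\mu(k)$ and abscissa $6\sigma+\epsilon k^1$. A receiver for $\mu(k)$ is anchored at that abscissa: the piece (\ref{rowU}) if $w=a$, and the piece (\ref{rowF1}) if $w\in B_{-\sigma}$.

3. The point $x$ is at $U_\sigma$ and $w\in B_{-\sigma}$. It has meaning $\mu(l)$ and abscissa $6\sigma+\epsilon k^1+\epsilon^3l^1$, for some $k$ and $l$. The piece (\ref{rowF2}) is a receiver for $\mu(l)$, anchored at that abscissa.

4. The point $x$ is at $F_\sigma$ and $w=a$. By Lemma 2, its unique nearest $a$-point is $y(x)$, whose meaning is $\mu(x)a$.

In the first three cases the receiver faces $x$ from a distance between $1$ and $10$. By Lemma 1, the nearest $w$-point is unique and has meaning $\mu(x)w$. The configuration is thus an $S$-pattern.

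Finally, consider the function $\langle\cdot,(1,-1)\rangle$. It equals $11$ at $F_+$ and is at most $6$ at the other sites. Within the row at $F_+$, the anchor of $K^*$ leads all other anchors by a gap of order $\epsilon$, while the pieces have size of order $\epsilon^7$. For small $\epsilon$, the tip of $K^*$ is therefore a tip of the whole pattern. This proves H($S$) and completes the induction.

\subsection{The characterization}

For each $q\in Q$ we now have a $\mathcal W$-pattern that is a receiver for $q$ facing a unit vector $e$. Shrink it toward the origin, and add at the point $e$ a state with meaning $q$ and no word. By Lemma 1, applied with one anchor, eq. (\ref{realize}) holds at this state too. Placing these $|Q|$ configurations far apart gives a plain realization in $\mathbb R^2$. Only finitely many strict inequalities are involved, so we may move the states to rational points and clear denominators.

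If $W\le2$, the line suffices. Put the wordless state at $0$. On either side put one of the chains of section IIIA, one for each word $w$, with its tip of meaning $qw$ at $\pm1$ and its other points further out. Then proceed as above.

As for size, suppose that the patterns in the library have at most $M$ points. The rows at $U_\sigma$ then have $O(|Q|M^2)$ points, the rows at $F_\sigma$ and the fans have $O(|Q|M^3)$, and the rows at $P_\sigma$ have $O(|Q|M^4)$. A receiver is a union of at most $W$ patterns, the initial chains need at most $2|Q|$ points, and the induction has fewer than $W$ levels.

Together with section II, this proves:

\medskip
\noindent\textbf{Theorem 1.} \textit{For a listener with finitely many words and meanings, the following are equivalent:}

\textit{(i) it has a realization in some metric space;}

\textit{(ii) it obeys the laws} (R) \textit{and} (A)\textit{;}

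\textit{(iii) it has a plain realization in $\mathbb Z^2$.}

\noindent\textit{For fixed $W$, the number of states in (iii) can be bounded by a polynomial in $|Q|$. The lattice $\mathbb Z^2$ can be replaced by $\mathbb Z$ for all listeners on $W$ words if and only if $W\le2$.}
\medskip

Two consequences follow. The first concerns the scattering of each meaning over the plane, which one more dimension removes. Number the meanings $1,\ldots,|Q|$, and move each state $x\in\mathbb Z^2$ to $(|Q|x,\mu(x))\in\mathbb Z^3$. Squared distances are multiplied by $|Q|^2$ and then increased by less than $|Q|^2$, so all strict comparisons persist.

\medskip
\noindent\textbf{Corollary 1.} \textit{Every listener obeying} (R) \textit{and} (A) \textit{has a plain realization in $\mathbb Z^3$ in which the meaning of a state is its third coordinate. In particular, the meanings occupy disjoint convex regions.}
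\medskip

The second concerns the power of word order. Let $f,g$ be arbitrary maps of a finite set $T$ into itself. Take three words $a,b,c$ and the meanings $(t,u,v)$, where $t\in T$ and $u\ne v$ are words. Put $(t,u,v)v=(t,u,v)$. For $w\ne v$, put $(t,u,v)w=(t',v,w)$, where $t'=f(t)$ if $uvw=bca$, $t'=g(t)$ if $uvw=cba$, and $t'=t$ otherwise. Law (R) is immediate. Law (A) holds because a phrase $uv$ of two distinct words always leads to a meaning of the form $(t,u,v)$, which it then fixes.

\medskip
\noindent\textbf{Corollary 2.} \textit{For any two maps $f,g$ of a finite set $T$ into itself, there are three finite ranges $X_a,X_b,X_c\subset\mathbb Z^2$ and a surjective labeling $X_a\to T$ such that the phrases $bca$ and $cba$ act on the labels as $f$ and $g$.}

\section{Conditions under which dimension matters}

\subsection{Pointlike meanings}

Call a realization \textit{pointlike} if $\mu$ is a bijection. Consider a listener obeying (R) and (A) in which each meaning is fixed by exactly one word, and let $Q_w$ be the set of meanings fixed by $w$. We will realize it by perturbing a family of mutually orthogonal circles, a configuration that goes back to Lenz (see Erd\H{o}s, 1960).

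For $q\in Q_v$ and $w\ne v$, form the sequence $q_0=q$, $q_1=qw$, $q_2=qwv,\ldots$ Call $j(q,w)$ the least $i$ with $q_{i+2}=q_i$, which exists by (A). If $j(q,w)>0$, then $j(qw,v)=j(q,w)-1$.

Choose distinct angles $\theta_q\in[0,2\pi)$, and set
\[
\alpha_q=(\cos\theta_q,\sin\theta_q,1),\qquad\beta_q=(\cos\theta_q,\sin\theta_q,-1).
\]
The quantity $G(p,q)=-\langle\alpha_p,\beta_q\rangle=1-\cos(\theta_p-\theta_q)$ vanishes for $p=q$. Otherwise it lies between some $\gamma>0$ and $2$. Fix $L>2/\gamma$.

Divide the coordinates of $\mathbb R^{3W}$ into blocks of three, one for each word. Represent $q\in Q_v$ by the point $x_q$ that has $\alpha_q$ in block $v$, and $\epsilon L^{j(q,w)}\beta_{qw}$ in each other block $w$. For $p\in Q_w$ with $w\ne v$,
\begin{equation}
|x_q-x_p|^2=4+2\epsilon\Big[L^{j(q,w)}G(p,qw)+L^{j(p,v)}G(q,pv)\Big]+O(\epsilon^2).
\end{equation}
If $p\ne qw$, the bracket is at least $\gamma L^{j(q,w)}$. If $p=qw$, it vanishes when $j(q,w)=0$, and is otherwise at most $2L^{j(q,w)-1}<\gamma L^{j(q,w)}$. For small $\epsilon$, the unique nearest $w$-point to $x_q$ is thus $x_{qw}$. We pass to integer coordinates as before.

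For a lower bound, give each of the words $i=1,\ldots,W-1$ two meanings, $(i,+)$ and $(i,-)$. Give the last word one meaning for each sign vector $t\in\{+,-\}^{W-1}$. Let every word fix its own meanings, and let word $i$ send $t$ to $(i,t_i)$. In all remaining cases, let a word lead to one default meaning of its own. Law (R) is clear. In an alternation of two distinct words, one of them takes its default meaning every time after the first round, so (A) holds.

In a pointlike realization in $\mathbb R^n$, let $\phi_i(x)$ be the squared distance from $x$ to $(i,-)$ minus that to $(i,+)$. These $W-1$ affine functions must take every combination of strict signs. If $n<W-1$, some nontrivial combination $\sum_ic_i\phi_i$ is constant. Signs agreeing with those of the $c_i$ make this constant positive, and the opposite signs make it negative, which is impossible. We conclude:

\medskip
\noindent\textbf{Theorem 2.} \textit{Let $W\ge2$. Every listener on $W$ words that obeys} (R) \textit{and} (A)\textit{, and in which each meaning is fixed by exactly one word, has a plain pointlike realization in $\mathbb Z^{3W}$. Some such listener has no pointlike realization in $\mathbb R^n$ for $n<W-1$.}

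\subsection{Limited discrimination}

Let meanings again occupy several points. Call $d(x,w)$ the distance from $x$ to $X_w$, which is Fumarola's reaching distance. A realization has \textit{margin} $\eta>0$ if, for every state $x$ and word $w$, each point of $X_w$ with a meaning other than $\mu(x)w$ is at distance at least $(1+\eta)\,d(x,w)$ from $x$.

We will apply a packing argument to a standard object, the mod-2 homology cover of the complete graph. Let $W\ge4$ and fix a word $o$. Identify the graphs on the vertex set $\mathcal W$ with the vertices of the unit cube of dimension $\binom W2$. Let $X_v$ consist of the graphs whose set of odd-degree vertices is $\{o\}\triangle\{v\}$, and regard each of these graphs as its own meaning.

If $E\in X_v$ and $E'\in X_w$ with $w\ne v$, the odd-degree vertices of $E\triangle E'$ are $v$ and $w$. So $E\triangle E'$ is either the single edge $vw$ or has at least two edges. The hopping rule therefore toggles the edge $vw$. This defines a listener, realized with margin $\sqrt2-1$.

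Take any realization of this listener in $\mathbb R^n$ with margin $\eta$. Let $x$ be a state minimizing $\max_wd(x,w)$, and call the minimum $\rho$. No meaning is fixed by all words, so $\rho>0$. Let $a$ be the word fixing $\mu(x)$, and choose $c\ne a$.

For distinct $b,b'\notin\{a,c\}$, the phrase $bb'c$ toggles the edges $ab$, $bb'$ and $b'c$. These phrases lead from $x$ to $(W-2)(W-3)$ states in the range of $c$, all with different meanings. Since $\max_wd(\cdot,w)$ is 1-Lipschitz, the three hops have lengths at most $\rho$, $2\rho$ and $4\rho$. All these states thus lie within $7\rho$ of $x$.

By minimality, each of them has a reaching distance at least $\rho$ for some word other than $c$. At least $(W-2)(W-3)/(W-1)>W-4$ of them share such a word $w$. Let $y,y'$ be two of these. Hearing $w$ toggles the same edge in both, so $\mu(y)w\ne\mu(y')w$, and
\begin{equation}
(1+\eta)\,d(y,w)\le|y-\xi_w(y')|\le2|y-y'|+d(y,w).
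\end{equation}
Hence $|y-y'|\ge\eta\rho/2$. The open balls of radius $\eta\rho/4$ around these states are disjoint, and they lie in a ball of radius $7\rho+\eta\rho/4$. Comparing volumes, we obtain:

\medskip
\noindent\textbf{Theorem 3.} \textit{For each $W\ge4$, there is a listener on $W$ words that has a realization with margin $\sqrt2-1$ in dimension $\binom W2$, and whose realizations with margin $\eta$ in $\mathbb R^n$ all satisfy $(1+28/\eta)^n>W-4$.}

\section{Possible tests}

Suppose that a subject's reports are a function of the current meaning. Section II then suggests three kinds of input for testing the hopping rule.

1. \textit{One repeated word.} After the word has been heard once, further presentations should change neither its interpretation nor that of any continuation.

2. \textit{Two alternating words.} The interpretation of each word may change at first, but it must settle.

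3. \textit{A repeated phrase of three words.} The interpretation at the end of the phrase may cycle forever. This would exclude a finite one-dimensional space, but not the rule itself.

Within the class of listeners considered here, Theorem 1 shows that (R) and (A) exhaust what the rule predicts about sequences of meanings. It also shows that no such sequence can establish the need for a third dimension. Evidence for one must rest on further assumptions, such as those of section IV, or on observables sensitive to distance.

\section{Interpretation and conclusions}

The hopping rule looks restrictive, since it leaves the listener no memory other than a position. Yet a position can store a great deal in its fine details. In the construction above, the location of a state within its site records a context, while the hops between sites read that record and rewrite it. Two alternating words cannot sustain this process, because their hops never lengthen. With three words, any finite automaton on two symbols can be run.

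The price is paid in multiplicity and in precision. Each meaning is copied many times, and the nearest copy may win by a minute amount. Theorems 2 and 3 show that neither cost can be avoided in general. The construction should thus be read as a limit on what can be inferred from interpretive behavior, and not as a proposal about the actual lexicon. It concerns perception only; the recall stage of Fumarola's theory depends on the distances themselves.

Several problems remain open: 1. characterizing the listeners realizable on the line; 2. closing the gap between $W-1$ and $3W$ in Theorem 2; 3. finding the least number of states, and the smallest box, needed in the plane; 4. extending Theorem 1 to listeners for whom a tie produces a random meaning.

\section{Bibliography}

Angelini P., Cornelsen S., Haase C., Hoffmann M., Katsanou E., Montecchiani F., Steiner R., Symvonis A., 2025. Geometric realizations of dichotomous ordinal graphs. Symposium on Computational Geometry, LIPIcs 332, article 9.

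Avdiukhin D., Chatziafratis V., Fischer O., Yaroslavtsev G., 2024. Embedding dimension of contrastive learning and $k$-nearest neighbors. Advances in Neural Information Processing Systems 37.

Baillon J.-B., Combettes P.L., Cominetti R., 2012. There is no variational characterization of the cycles in the method of periodic projections. Journal of Functional Analysis 262:400-408.

Bilu Y., Linial N., 2005. Monotone maps, sphericity and bounded second eigenvalue. Journal of Combinatorial Theory B 95:283-299.

Bonfante G., Deloup F., 2018. The genus of regular languages. Mathematical Structures in Computer Science 28:14-44.

Cheney W., Goldstein A.A., 1959. Proximity maps for convex sets. Proceedings of the American Mathematical Society 10:448-450.

Eppstein D., Paterson M.S., Yao F.F., 1997. On nearest-neighbor graphs. Discrete and Computational Geometry 17:263-282.

Erd\H{o}s P., 1960. On sets of distances of $n$ points in Euclidean space. Publications of the Mathematical Institute of the Hungarian Academy of Sciences 5:165-169.

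Fekete S.P., Friemel J., Reinhardt J.-M., Scheffer C., 2026. Reconfiguration of externally controlled particles in simple, constructible domains. arXiv:2611.37557.

Fumarola F., 2016a. Verbal perception and the word length effect. arXiv:1607.05530.

Fumarola F., 2016b. A theory of interpretive clustering in free recall. arXiv:1611.08928.

Koiran P., Cosnard M., Garzon M., 1994. Computability with low-dimensional dynamical systems. Theoretical Computer Science 132:113-128.

Shepard R.N., 1962. The analysis of proximities: multidimensional scaling with an unknown distance function. I. Psychometrika 27:125-140.

Tversky A., Hutchinson J.W., 1986. Nearest neighbor analysis of psychological spaces. Psychological Review 93:3-22.

\end{document}
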